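# The Optimal Competitive Ratio for Constrained Best Arm Identification in Grouped Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ arms has $M$ separately sampled attributes, and an arm is feasible when all its attribute means clear a threshold. The learner must name the feasible arm with the largest average, with error probability at most $\delta=e^{-L}$. We determine how well a single policy can compete with a policy that knows the instance up to relabeling. With the usual additive iterated-logarithm allowance for the smallest gap, the optimal ratio for all $M\ge2$, $N\ge1$ and $\delta\le0.1$ is
$$\Theta\Big(\ln\big(2+\tfrac ML\big)+\tfrac{\ln\ln 3N}{L}+\min\big\{M,\tfrac{\ln N}{L}\big\}\Big).$$
If the allowance also covers the feasibility test of the best arm, the optimal ratio consists of the first two terms. One policy attains both ratios. Its guarantees hold for all rewards in $[0,1]$, and the matching lower bounds use Bernoulli rewards. For ordinary Gaussian best arm identification, the corresponding ratio is known to be bounded.

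## I. Introduction

Suppose a health authority wants to recommend one hospital. Patients rate individual departments, and the authority chooses which department to survey next. It wants the best average rating, but it will not recommend a hospital with a substandard department. A hospital can therefore be ruled out by a low average or by one bad department. The authority does not know which reason is cheaper to establish, or where a bad department might be.

Dharod, Sravani, Heda and Moharir [1] model this as a grouped bandit. For a hardness index $H_{\rm id}$, they give a lower bound $C(\nu,\mu_{\rm TH})H_{\rm id}\ln(1/2.4\delta)$ with an instance-dependent constant, and a high-probability upper bound $O(H_{\rm id}\ln(H_{\rm id}/\delta))$. The proof of the upper bound counts rounds, and each round pulls every attribute of up to two arms. In individual pulls it reads $O(MH_{\rm id}\ln(H_{\rm id}/\delta))$. We count pulls and find the smallest gap that any policy can leave to the instance-wise optimum.

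### A. Our Contributions

Theorem 1 is an instance-wise lower bound with a universal constant. It includes the cost of locating a violated attribute.

Theorem 2 gives a policy whose expected cost exceeds this bound by a factor $O(\ln(2+M/L)+(\ln\ln3N)/L)$, plus one additive iterated-logarithm term. The factor does not depend on the gaps.

Theorem 3 is our main result. It shows that this policy has the optimal competitive ratio, up to universal constants, jointly in $N$, $M$ and $\delta$. The three terms in the ratio have different causes:

- The number and depth of the violations in an arm are unknown.
- With two or more attributes, an informed policy can recognize an arm by the spread of its means. An uninformed policy must discover the scale of each gap.
- A long sequence of infeasible arms can look feasible, one after another, at ever finer scales.

### B. Related Work

*Constrained identification.* The policy of [1] builds on [2]. In [3], each pull reveals all coordinates of an arm. The limit $\delta\to0$ is treated by Track-and-Stop in [4]; see also [5]. The fixed-budget problem is studied in [6]. Cai and Kandasamy [7] sample performance and constraints separately. Their bounds agree in order as $\delta\to0$, and they ask for a lower bound on the cost of exploring the constraints. Theorem 1 gives one for grouped bandits.

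*Finding a violation.* The case $N=1$ is close to finding a good arm [8] or a biased coin [9]. The closest bounds are those of Li and Cheung [10], whose search quantity is, up to constants, our $W_{ij}$ divided by the rank of $j$. With $m$ violations, their lower bound loses a factor $\ln^2(m+1)$ and requires $\delta<1/(64m^2)$. Their upper bound loses at least a factor $\ln^4M$ on the search term. Our Lemma 2 uses the swapping argument of [11] and [10] and removes the logarithm from the corresponding inequality in [10].

*Instance optimality.* The relabeling benchmark and its additive allowance come from Chen and Li [12]; see also [13]. Farrell [14] showed that such an allowance is needed. For unconstrained Gaussian arms, Aronow, Kallus and Lopatto [15] proved that one policy is within a constant factor of the benchmark plus the allowance; see also [16]. Theorem 3 shows that the grouped analogue fails already for $M=2$.

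*Borrowed techniques.* We use median elimination [17] across accuracy levels as in [18], and optimistic sampling as in [19]. From [12] we take the idea of spending error probability only after a test predicts progress, and the argument with sample-count windows. Our informed policies guess and then verify, as in [20] and [15].

## II. Problem Setting

Pulling $(i,j)\in[N]\times[M]$ returns an independent reward in $[0,1]$ with law $\nu_{ij}$ and mean $\mu_{ij}$. The threshold $\theta=\mu_{\rm TH}\in(0,1)$ is known. Put
$$\mu_i=\frac1M\sum_j\mu_{ij},\qquad f_i=\min_j\mu_{ij}-\theta,\qquad \Delta_{ij}=|\mu_{ij}-\theta|.$$
Arm $i$ is *feasible* if $f_i\ge0$. An attribute is *violated* if its mean is below $\theta$.

An instance is *admissible* in two cases. Either no arm is feasible, and the answer is $\varnothing$. Or there is a unique feasible arm $\star$ of largest mean, it has $f_\star>0$, and the answer is $\star$. We set $\Delta_i=(\mu_\star-\mu_i)_+$, and $\Delta_i=0$ if no arm is feasible. In that case all terms involving $\star$ are omitted. An admissible instance is *regular* if it is Bernoulli and $\theta$ and all means lie in $[1/4,3/4]$.

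In Table I the answer is arm 1. Arm 2 can be excluded only through its violation. Arm 3 can be excluded either way, and its violation is much easier to detect.

*Table I. An instance with $\theta=0.5$.*

| Arm | Attr. 1 | Attr. 2 | Attr. 3 | Mean |
|---|---|---|---|---|
| 1 | 0.60 | 0.60 | 0.60 | 0.600 |
| 2 | 0.45 | 0.75 | 0.75 | 0.650 |
| 3 | 0.75 | 0.25 | 0.75 | 0.583 |

Throughout, $\delta\le0.1$ and $L=\ln(1/\delta)$. The letters $c,C$ denote positive universal constants. A policy is *$\delta$-correct* if, on every admissible instance, it stops with the right answer with probability at least $1-\delta$. Its total number of pulls is $\tau$.

A *relabeling* permutes the arms and, separately within each arm, the attributes. Our benchmark is
$$\tau^\star_\delta(\nu)=\inf_{\delta\text{-correct policies}}\ \operatorname*{average}_{\text{relabelings }\nu'\text{ of }\nu}\ \mathbb E_{\nu'}\tau .$$
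The policy in this infimum may be designed for $\nu$, but it must be correct everywhere.

## III. Lower Bound

For a violated attribute $j$ of arm $i$, define
$$W_{ij}=\sum_{l=1}^M\frac1{\max\{\Delta_{ij},\Delta_{il}\}^2},\qquad S_{ij}=\Big(\sum_{l:\ \mu_{il}\le\mu_{ij}}\frac1{W_{il}}\Big)^{-1}.$$
Informally, $W_{ij}$ is the cost of locating attribute $j$, and $S_{ij}$ is the cost of locating some violation at least as deep. For $u,v>0$ and $i\ne\star$, with $1/0=\min\emptyset=\infty$, let
$$H_i(u,v)=\min\Big\{\frac u{\Delta_i^2},\ \min_{j\text{ violated}}\Big(\frac u{\Delta_{ij}^2}+vS_{ij}\Big)\Big\}.\tag{1}$$
Further, let
$$F=\sum_j\Delta_{\star j}^{-2},\qquad H_\star(u,v)=uF,\qquad H(u,v)=\sum_iH_i(u,v),\qquad H_\delta=H(L,1).$$

**Theorem 1 (Lower bound).** *Every regular instance satisfies $\tau^\star_\delta(\nu)\ge10^{-6}H_\delta$.*

All proofs are in the appendix.

## IV. Our Algorithm: Audited Doubling

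Set
$$R=1+\lceil\log_2\max\{1,M/L\}\rceil,\qquad K=10+\lceil\log_2NM\rceil,$$
$$\Lambda_1=L+\ln(40K),\qquad \Lambda_2=\Lambda_1+\ln(NM).$$
Then $R\le K$ and $\Lambda_1\ge8$.

Each subroutine takes a budget and a confidence exponent $u\ge\Lambda_1$. Every test uses fresh samples. A budget $B$ defines the *ladder* $b_s=2^{s-K}B$, $0\le s\le K$. An *arm sample* of $i$ is a pull of a uniformly random attribute of $i$. It lies in $[0,1]$ and has mean $\mu_i$.

We use median elimination [17] in the following form. Given $n$ distributions on $[0,1]$, $\epsilon\le1$ and $\eta\le1/2$, it makes at most $Cn\epsilon^{-2}\ln(1/\eta)$ pulls. With probability at least $1-\eta$, it returns a distribution whose mean is within $\epsilon$ of the smallest.

### A. Sampling Criteria

The first routine looks for a violation at $R$ accuracy levels. Entries near the front of its list are tested more carefully, which avoids a union bound over levels.

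**Search$(i,b,u)$.** For $r\in[R]$ let
$$\epsilon_r=100\cdot2^{R-r}\sqrt{(u+R)/b},\qquad n_r=b\epsilon_r^2/R .$$
Only levels with $\epsilon_r\le1$ are used. Start with a list of $\lfloor n_1\rfloor$ independent uniform attributes of arm $i$. At each used level, in increasing order and while the list is nonempty:

1. Keep only the first $\lfloor n_r\rfloor$ entries.
2. Select an entry by median elimination with $\epsilon=\epsilon_r/4$ and $\eta=0.01$.
3. Pull it $\lceil8(u+R-r+5)/\epsilon_r^2\rceil$ times. If the average is at most $\theta-\epsilon_r/2$, *refute* the arm.
4. For each position $p$, pull the entry there $\lceil2\epsilon_r^{-2}\ln(en_r/p)\rceil$ times. Then delete the entries whose average exceeds $\theta+\epsilon_r$.

The next two routines give confidence bounds on the value of an arm, where an infeasible arm has value $-\infty$.

**Upper$(i,b,u)$.** If $b<1$, return $+\infty$. If Search$(i,b,u)$ refutes the arm, return $-\infty$. Otherwise return the average of $\lceil b\rceil$ arm samples plus $2\sqrt{u/b}$.

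**Lower$(a,J,B,u)$**, for $J\subseteq[M]$. For each $j\in J$, try the budgets $b_0,b_1,\dots$ until one passes. Budget $b$ passes if $b\ge1$ and the average of $\lceil b\rceil$ pulls of $(a,j)$ exceeds $\theta+2\sqrt{u/b}$. No pull is made when $b<1$. Return $-\infty$ as soon as the budgets tried would sum to more than $B$. If every $j\in J$ passes, return the average of $\lceil B\rceil$ arm samples minus $2\sqrt{u/B}$.

These combine into a solver that may abstain.

**Solve$(B,u)$.** Initially $U_i=+\infty$ for all $i$. *Advancing* arm $i$ for the $(s+1)$-th time sets $U_i\leftarrow{}$Upper$(i,b_s,u)$.

1. If all $U_i=-\infty$, return $\varnothing$. Otherwise let $a$ maximize $U_i$. If $a$ has been advanced at most $K$ times, advance it and repeat this step.
2. Let $\ell={}$Lower$(a,[M],B,u)$. Abstain if $\ell=-\infty$.
3. Advance each $i\ne a$ until $U_i<\ell$. Return $a$.

Solve also abstains if an arm would go past the top of the ladder, or if the budgets of all advances would sum to more than $3B$.

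### B. Stopping Criteria

Doubling the budget with a union bound over phases would charge every arm an iterated logarithm. We instead spend error probability only in phases that pass a cheap audit. Define
$$d_i=\max\Big\{-f_i,\ \max_{a\in[N]}\min\{f_a,\ \mu_a-\mu_i\}\Big\}.$$
This is the margin by which arm $i$ is either infeasible or beaten by a feasible arm.

**Algorithm 1.** Use $\Lambda=\Lambda_1$ in *full mode* and $\Lambda=\Lambda_2$ in *spot mode*. Set $m=0$. In phase $k=1,2,\dots$, put
$$B_k=2^k,\qquad u_k=\Lambda+2\ln k,\qquad \alpha_k=\sqrt{u_k/B_k},\qquad \beta_k=2NM\alpha_k .$$

1. *Proposal.* Let $a={}$Solve$(B_k,\Lambda)$. If it abstains, end the phase.
2. *Survey.* Estimate every $\mu_{ij}$ from $\lfloor B_k/NM\rfloor$ pulls, using the estimate $0$ if this number is zero. Compute the plug-in estimates $\hat d_i$ and the set $\mathcal P_k=\{i:\hat d_i\le3\beta_k\}$.
3. *Audit of the proposal.* If $a=\varnothing$, put $\ell=-\infty$ and go to step 4. Otherwise let $\ell={}$Lower$(a,J,B_k,u_k)$, and end the phase if $\ell=-\infty$. In full mode $J=[M]$. In spot mode $J$ consists of one attribute of $a$ with the smallest estimate.
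4. *Audit of one rival.* If $\mathcal P_k\setminus\{a\}$ is nonempty, draw $I$ uniformly from it. End the phase if Upper$(I,B_k,u_k)>\ell$.
5. *Decision.* Increase $m$ by one and run Solve$(B_k,\Lambda+2\ln m)$. If it does not abstain, stop with its answer.

Our policy alternates pulls between a full-mode copy and a spot-mode copy, and returns the first answer.

## V. Analytical Performance Guarantees

For $i\neq\star$, let $g_i$ be the gap, $\Delta_i$ or $\Delta_{ij}$, in the term of (1) that attains $H_i(L,1)$. Take the largest in case of ties. Let $g_\star=f_\star$, and define
$$g=\min_ig_i,\qquad D=\max\{F,g^{-2}\},\qquad \psi(x)=x\ln\ln(3x),$$
$$\rho=\ln\Big(2+\frac ML\Big)+\frac{\ln\ln3N}{L}.$$

**Theorem 2 (Upper bound).** *The policy is $\delta$-correct. On every admissible instance with rewards in $[0,1]$,*
$$\mathbb E\tau\le C\Big[H(\Lambda_1,R)+\max_iH_i\big(\Lambda_1+\ln\ln H(\Lambda_1,R),\,R\big)\Big],\tag{2}$$
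$$\mathbb E\tau\le C\big[\rho H_\delta+\psi(D)\big],\tag{3}$$
$$\mathbb E\tau\le C\Big[\Big(\rho+\frac{\ln N}L\Big)H_\delta+\psi(g^{-2})\Big].\tag{4}$$

The next theorem shows that the remaining gap cannot be closed by a better policy or by a better instance-wise lower bound.

**Theorem 3 (Optimal competitive ratio).** *Let $\theta=1/2$, $N\ge1$, $M\ge2$ and $\delta\le0.1$. Take infima over $\delta$-correct policies and suprema over regular instances. Then, with universal constants,*
$$\inf\,\sup_\nu\ \frac{\mathbb E_\nu\tau}{\tau^\star_\delta(\nu)+\psi(g^{-2})}=\Theta\Big(\rho+\min\Big\{M,\frac{\ln N}L\Big\}\Big),\tag{5}$$
$$\inf\,\sup_\nu\ \frac{\mathbb E_\nu\tau}{\tau^\star_\delta(\nu)+\psi(D)}=\Theta(\rho).\tag{6}$$
*The policy of Section IV attains both orders.*

At constant confidence, the ratio (5) has order $\ln M+\ln\ln 3N+\min\{M,\ln N\}$. The theorem determines these worst-case ratios. It does not give a constant-factor formula for $\tau_\delta^\star(\nu)$ at each instance.

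## VI. Worked Examples

We compare the bounds analytically and report no simulations. Our constants are not tuned for practical use.

The index of [1] satisfies $H_{\rm id}\ge N$ and $H(u,v)\le M(u+v)H_{\rm id}$. Hence (2) is always $O(MH_{\rm id}(L+\ln M+\ln\ln3H_{\rm id}))$. This is no worse than the bound of [1] in pulls, whose proof assumes $M\le N$, and it holds in expectation.

If the best arm with mean below $\mu_\star$ is feasible, then $H_\delta\ge LH_{\rm id}/8$. If that arm is infeasible, $H_{\rm id}$ diverges as its mean approaches $\mu_\star$, while (2) can stay bounded.

Table II lists three families, with $N\ge2$, $\theta=1/2$ and $\gamma\le1/(4NM)$.

1. All arms are feasible by a constant margin, and every suboptimal arm has gap $\gamma$.
2. Every arm has $k\ge1$ attributes at $\theta-\gamma$ and the rest at $\theta+\gamma$.
3. One arm has all attributes at $\theta+\gamma$, and all other means are $1/4$.

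*Table II. Orders of the number of pulls, in units of $\gamma^{-2}$.*

| | Lower bound [1] | Theorem 1 | Bound (2) | Upper bound [1] |
|---|---|---|---|---|
| 1 | $NL$ | $NL$ | $N\Lambda_1+\ln\ln\frac1\gamma$ | $NM\ln\frac1{\gamma\delta}$ |
| 2 | $NL$ | $N(L+\frac Mk)$ | $N(\Lambda_1+\frac{RM}k)+\ln\ln\frac1\gamma$ | $NM\ln\frac1{\gamma\delta}$ |
| 3 | $L$ | $ML$ | $M(\Lambda_1+\ln\ln\frac1\gamma)$ | $M\ln\frac1{\gamma\delta}$ |

# Appendix

## Proof of Lower Bound

The binary divergence satisfies $\mathrm{kl}(x,y)\le10(x-y)^2$ for $y\in[1/8,7/8]$. For all $x,y$,
$$\mathrm{kl}(x,y)\ge\max\big\{2(x-y)^2,\ (\sqrt x-\sqrt y)^2,\ x\ln(1/y)-\ln2\big\}.$$

**Lemma 1 (Change of measure).** *Let $\mu,\lambda$ be mean matrices of Bernoulli instances.*

*(a) Let $Z\in[0,1]$ be determined by the run up to a stopping time, with $Z=0$ if that time is infinite. Let $T_{ij}$ count the rewards of $(i,j)$ observed by then. Then*
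$$\mathrm{kl}(\mathbb E_\mu Z,\mathbb E_\lambda Z)\le\sum_{i,j}\mathbb E_\mu[T_{ij}]\,\mathrm{kl}(\mu_{ij},\lambda_{ij}).$$

*(b) If $\lambda$ is a limit of admissible Bernoulli instances whose answer is not $a$, then a $\delta$-correct policy returns $a$ under $\lambda$ with probability at most $\delta$.*

*Proof.* For bounded times, (a) is the standard inequality of [21], [22]. In general, truncate at time $n$ and use lower semicontinuity of kl. For (b), the probability of returning $a$ by time $n$ is continuous in the means. ∎

By convexity of kl, (a) can be averaged over a random pair $(\mu,\lambda)$.

Fix a regular instance and a $\delta$-correct policy, and precede the policy by a uniformly random relabeling. The new policy is $\delta$-correct and symmetric. Its expected cost is the average in the definition of $\tau^\star_\delta$, which we may assume is finite. It suffices to show that each arm $i$ receives at least $10^{-6}H_i(L,1)$ pulls in expectation.

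*The best arm.* Lowering $\mu_{\star j}$ to $\theta$ gives a limit of admissible instances in which $\star$ is infeasible. Lemma 1 gives $10\Delta_{\star j}^2\,\mathbb ET_{\star j}\ge0.9L-\ln2\ge L/2$. Summing over $j$ proves the claim for $\star$.

*The other arms.* Fix $i\ne\star$. Let $T_j$ be the total number of pulls of $(i,j)$, and let $n=\sum_j\mathbb ET_j$. For violated $j$, put $p_j=\mathbb E\min\{\Delta_{ij}^2T_j,1\}$.

**Lemma 2.** $p_j\le2560\,n/W_{ij}$.

*Proof.* Fix $l\ne j$. Let $d=\max\{\Delta_{ij},\Delta_{il}\}$ and $t=\lceil1/(320d^2)\rceil$. Halt the run when it stops, or when it requests the $t$-th pull of $j$ or of $l$. Count that request but do not reveal its reward. Let $N_j,N_l$ be the resulting counts, and put $x=\mathbb EN_j/t$ and $y=\mathbb EN_l/t$.

If the two attributes are swapped, the mean of $N_j/t$ becomes $y$, by symmetry. For $t\ge2$ we have $t\le1/(160d^2)$, so Lemma 1 gives
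$$(\sqrt x-\sqrt y)^2\le40d^2t(x+y)\le(x+y)/4 .$$
For $t=1$, no reward of $j$ or $l$ is seen, so $x=y$. In both cases $\frac34(x+y)\le2\sqrt{xy}\le2\sqrt{(x+y)y}$, and hence $x+y\le8y$.

Since $t\Delta_{ij}^2\le1$, every run satisfies
$$t\min\{\Delta_{ij}^2T_j,1\}\le\min\{T_j,t\}\le N_j+N_l .$$
Thus $tp_j\le8\,\mathbb ET_l$, and $\mathbb ET_l\ge p_j/(2560d^2)$. This last inequality is immediate for $l=j$. Sum over $l$. ∎

Write $h=H_i(L,1)$ and suppose $n<10^{-6}h$. Call a violated $j$ *deep* if $L/\Delta_{ij}^2\le h/2$. If deep attributes exist, the one with the largest mean has $S_{ij}\ge h/2$ by (1). Lemma 2 therefore gives
$$\sum_{j\text{ deep}}p_j\le5120\,n/h<0.006 .$$

Halt the run before any pull that would make $T_j>\Delta_{ij}^{-2}$ for a deep $j$. This happens with probability less than $0.006$. So the policy returns the right answer without being halted with probability at least $0.8$.

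Now change arm $i$ to
$$\lambda_{ij}=(1-s)\max\{\mu_{ij},\theta\}+\tfrac78s,\qquad s=\frac{\Delta_i}{7/8-\mu_i}.$$
Here $s<1$ and $s\le8\Delta_i$. Any slightly larger $s$ gives an admissible instance with answer $i$, so Lemma 1(b) applies. Also $|\lambda_{ij}-\mu_{ij}|\le(\theta-\mu_{ij})_++5\Delta_i$, so
$$\mathrm{kl}(\mu_{ij},\lambda_{ij})\le20(\theta-\mu_{ij})_+^2+500\Delta_i^2 .$$
We have $\Delta_i^2\le L/h$, and violations that are not deep have $\Delta_{ij}^2<2L/h$. Lemma 1, applied to the halted run, gives
$$0.8L-\ln2\le20\sum_{j\text{ deep}}p_j+540\,Ln/h<0.12+0.001L .$$
This is false for $L\ge\ln10$, which proves Theorem 1. ∎

## Proof of Upper Bound

Each $H_i$ is nondecreasing in both arguments. It satisfies $H_i(tu,tv)=tH_i(u,v)$ and $H_i(u,v)\ge u$. Since $S_{ij}\le W_{ij}\le M\Delta_{ij}^{-2}$,
$$H_i(u,v)\le\frac{M(u+v)}{x^2}\quad\text{if }\ 0<x\le\begin{cases}\max\{\Delta_i,-f_i\},&i\ne\star,\\ f_\star,&i=\star.\end{cases}\tag{7}$$
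All deviation bounds for averages below are Hoeffding's inequality.

**Lemma 3 (Search).** *Search$(i,b,u)$ makes at most $Cb$ pulls.*

*(a) If $f_i\ge-\sqrt{u/b}$, it refutes with probability at most $e^{-u}$.*

*(b) If $b\ge10^6(u\Delta_{ij}^{-2}+RS_{ij})$ for a violated $j$, it refutes with probability at least $0.95$.*

*Proof.* Since $\sum_{p\le n}\ln(en/p)\le2n$, steps 2 and 4 cost at most $Cn_r\epsilon_r^{-2}=Cb/R$ per level. Step 3 costs at most $C\sum_{t\ge0}(u+t+5)4^{-t}b/(u+R)\le Cb$ in total.

For (a), a refutation at level $r$ requires a deviation of at least $\epsilon_r/4$. This has probability at most $e^{-(u+R-r+5)}$, and these bounds sum to less than $e^{-u}$.

For (b), drop the index $i$ and sort the attributes by increasing mean. Let $1,\dots,k$ be those with mean at most $\mu_{ij}$. Write $\gamma_l=\theta-\mu_{il}$ and $S=S_{ij}$. For $l\le k$ define
$$w_{lm}=\max\{\gamma_l,\mu_{im}-\theta\}^{-2},\qquad W_l^+=\sum_mw_{lm}\ \ge W_l\ge S .$$

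*Choosing targets.* For $l\le\lceil k/2\rceil$, we have $W_l\ge(k/2)\gamma_l^{-2}$ and $W_l^+\le W_l+(l-1)\gamma_l^{-2}\le2W_l$. Since $W_l$ is nondecreasing, these indices contribute at least $1/(2S)$ to $\sum_{l\le k}1/W_l=1/S$. Those among them with $\gamma_l^{-2}>8S$ contribute at most $1/(4S)$. So the initial segment
$$\mathcal T=\{l\le\lceil k/2\rceil:\ \gamma_l^{-2}\le8S\}$$
satisfies $\sum_{l\in\mathcal T}1/W_l^+\ge1/(8S)$. For $l\in\mathcal T$ we have $\epsilon_R^2\le0.01(\gamma_k^2+1/S)\le\gamma_l^2$. Let $r(l)$ be the first level with $\epsilon_r\le\gamma_l$.

Extend the initial list to an infinite i.i.d. sequence. By step 1, this changes nothing. Put $q_l=40SM/W_l^+\le40M$. Call position $p$ a *hit* if it holds some $l\in\mathcal T$ with $p\le\lceil q_l\rceil$. Hits occur independently and their expected number is at least $5$. So there is a hit with probability at least $1-e^{-5}$.

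Condition on the first hit being at position $p$, with attribute $l$. Since $q_l$ is nonincreasing in $l$, each earlier entry is uniform on a final segment of $[M]$. Since $w_{lm}$ is nonincreasing in $m$, its conditional mean for such an entry is at most $W_l^+/M$.

*The hit survives.* Let $X_r$ be one plus the number of earlier entries still present at the start of level $r$. Step 1 removes the hit only if $X_r>n_r$. Otherwise, step 4 removes it with conditional probability at most $(X_r/(en_r))^4$. So the hit is lost before step 2 of level $r(l)$ with probability at most
$$\sum_{r\le r(l)}\frac{\mathbb EX_r}{n_r}=\frac Rb\sum_{r\le r(l)}\epsilon_r^{-2}\,\mathbb EX_r,\tag{8}$$
where the sums run over used levels.

Consider an entry holding attribute $m$. Let $r_1$ be the first used level with $\epsilon_r\le\max\{\gamma_l,(\mu_{im}-\theta)/2\}$. If $r_1<r(l)$, the entry survives each level from $r_1$ on with conditional probability at most $e^{-4}$. Its contribution to the last sum in (8) is therefore at most
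$$\Big(\frac43+\sum_{t\ge1}(4e^{-4})^t\Big)\epsilon_{r_1}^{-2}\le2\epsilon_{r_1}^{-2}\le32w_{lm}+2\epsilon_1^{-2}.$$
The last inequality holds because, if $r_1>1$, then $2\epsilon_{r_1}=\epsilon_{r_1-1}$ exceeds either $1$ or $\max\{\gamma_l,(\mu_{im}-\theta)/2\}$. The same bound with $m=l$ covers the added one in $X_r$.

Now use $p-1\le q_l$, $p\le40M$ and $n_1\ge10^4\,4^{R-1}L/R\ge10^4M$. It follows that (8) is at most
$$\frac{32R}b\Big(\frac{q_lW_l^+}M+\gamma_l^{-2}\Big)+\frac{2p}{n_1}\le\frac{1536RS}b+0.008<0.01 .$$

If the hit is present in step 2 of level $r=r(l)$, then with probability at least $0.99$ the selected entry has mean at most $\theta-3\epsilon_r/4$. Step 3 then refutes with probability at least $1-e^{-5}$. The failure probabilities sum to less than $0.05$. ∎

**Lemma 4 (Ladder).** *At most $NM$ items are each tried at budgets $b_0,\dots,b_K$ until their first success. Trials are independent, and item $x$ succeeds with probability at least $3/4$ whenever $b_s\ge h_x$. If $\sum_xh_x\le B/1000$, then with probability at least $0.99$ all items succeed and the budgets tried sum to at most $B$.*

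*Proof.* Charge an extra $b_{K+1}=2B$ to an item that never succeeds. The first ladder budget $b\ge h_x$ is at most $b_0+2h_x$. The expected charge of item $x$ is at most $2b+\sum_{t\ge1}4^{-t}2^tb=3b$. So the expected total is at most $3B/1024+6B/1000<0.01B$. Apply Markov's inequality. ∎

Let $\alpha$ be the square root of $u$ divided by the budget of a call. We call its result *valid* in the following cases.

- A result $U$ of Upper is valid if $U\ge\mu_i+\alpha$, or if $U=-\infty$ and $f_i<-\alpha$.
- A result $\ell$ of Lower is valid if $\ell=-\infty$, or if $\ell\le\mu_a-\alpha$ and $\mu_{aj}>\theta+\alpha$ for all $j\in J$.

**Lemma 5 (Confidence bounds).** *Upper makes at most $Cb$ pulls, and Lower makes at most $CB$ pulls for $B\ge1$. They are invalid with probabilities at most $2e^{-u}$ and $(K+2)e^{-u}$, respectively.*

*(a) If $i\ne\star$ and $b\ge10^6H_i(u,R)$, then with probability at least $0.95$, $U=-\infty$ or $U<\mu_\star-3\alpha$.*

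*(b) If $a=\star$ and $B\ge10^6u\sum_{j\in J}\Delta_{\star j}^{-2}$, then $\ell\ge\mu_\star-3\alpha$ with probability at least $0.98$.*

*Proof.* The costs follow from the definitions and Lemma 3. An average of $\lceil b\rceil$ samples deviates by $\sqrt{u/b}$ in a given direction with probability at most $e^{-2u}$. Together with Lemma 3(a), this gives the validity bound for Upper. An attribute with mean at most $\theta+\sqrt{u/B}$ passes each of the $K+1$ budgets with probability at most $e^{-2u}$. This gives the validity bound for Lower.

For (a), if a violation attains the minimum in (1), use Lemma 3(b). Otherwise $\alpha\le\Delta_i/1000$, and $U\le\mu_i+3\alpha$ with probability at least $1-e^{-2u}$. For (b), use Lemma 4 with $h_j=9u\Delta_{\star j}^{-2}$, and one more deviation bound. ∎

**Lemma 6 (Solve).** *For $B\ge1$, Solve$(B,u)$ makes at most $CB$ pulls and returns a wrong answer with probability at most $4Ke^{-u}$. If $B\ge10^9H(u,R)$, it returns the right answer with probability at least $0.95$.*

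*Proof.* The cost follows from the cap $3B$. Except with probability $(3K+4)e^{-u}\le4Ke^{-u}$, the call to Lower and all advances of $\star$ are valid. Then any returned arm $a$ is feasible, which settles the case with no feasible arm. If $\star$ exists, then $U_\star\ge\mu_\star$ throughout, so $\varnothing$ is not returned. Also $U_\star\ge\mu_a\ge\ell$ in step 3, so no $a\ne\star$ is returned.

For the last claim, generate the results of all possible calls in advance. Call an advance of $i\neq\star$ a success if its result is $-\infty$ or is below $\mu_\star-3\sqrt{u/B}$. By Lemmas 4 and 5, the following hold together with probability at least $0.95$:

- Every $i\ne\star$ has a success, and the budgets up to the first successes sum to at most $B$.
- All advances of $\star$ are valid.
- Lower applied to $\star$ returns at least $\mu_\star-3\sqrt{u/B}$.

On this event, no arm is selected in step 1 or advanced in step 3 after its first success. The advances of $\star$ have total budget at most $2B$. So Solve does not abstain, and it returns $\star$, or $\varnothing$ if no arm is feasible. ∎

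By Lemma 6, each copy of Algorithm 1 errs with probability at most $\sum_m4Ke^{-\Lambda}m^{-2}<\delta/2$. It remains to bound the expected cost of each copy, which also shows that it stops almost surely.

Fix a mode. Let $F'=F$ in full mode and $F'=f_\star^{-2}$ in spot mode. Define
$$A(u)=\max\Big\{uF',\ \max_{i\ne\star}H_i(u,R)\Big\}\le H(u,R).$$
Let $k_0$ be the first $k$ with
$$B_k\ge10^9\max\{H(\Lambda,R),A(u_k)\}.\tag{9}$$
Since $u_{k+1}\le1.2u_k$, inequality (9) holds for all $k\ge k_0$. Let $m_0$ be the number of phases before $k_0$ that reach step 5.

**Lemma 7 (Few audits pass early).** *$\mathbb Em_0\le CK^2$ in full mode, and $\mathbb Em_0\le CNMK^2$ in spot mode. In both modes, $\mathbb Em_0\le Ce^{2\Lambda}$.*

*Proof.* Call a survey *accurate* if all its errors are at most $\beta_k$. This is automatic if $B_k<NM$, because then $\beta_k>1$. Otherwise it fails with probability at most $2NMe^{-4NMu_k}\le e^{-u_k}$. An accurate survey has $|\hat d_i-d_i|\le2\beta_k$, so
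$$\{i:d_i\le\alpha_k\}\subseteq\mathcal P_k\subseteq\{i:d_i\le5\beta_k\}.\tag{10}$$
Let $\mathcal I_k=(\alpha_k,5\beta_k]$. Since $\alpha_{k+1}\le0.8\alpha_k$, each real number lies in $\mathcal I_k$ for at most $CK$ values of $k$.

Phase $k$ has an inaccurate survey, or an invalid call in steps 3–4, with probability at most $(K+5)e^{-u_k}\le k^{-2}$. Such phases contribute at most $2$ to $\mathbb Em_0$. Every other phase that reaches step 5 is of one of three kinds.

*(i) The proposal $a$ is an arm with $f_a\le\alpha_k$.* By validity, this happens only in spot mode. The audited attribute satisfies $\alpha_k<\mu_{aj}-\theta\le f_a+2\beta_k$. So one of the $NM$ numbers $\mu_{ij}-\theta$ lies in $\mathcal I_k$. There are at most $CNMK$ such phases.

In the remaining cases, $a=\varnothing$ or $f_a>\alpha_k$.

*(ii) No rival is drawn.* By (10), every $i\ne a$ has $d_i>\alpha_k$. This implies $i\ne\star$ and $\max\{\Delta_i,-f_i\}>\alpha_k$. Hence $a$ is the right answer, and (7) applies to all arms with $x=\alpha_k$. For $t\ge0$,
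$$H(u_{k+t},R)\le NM(u_{k+t}+R)B_k/u_k\le NM(1+t+R)B_k .$$
So (9) holds by phase $k+CK$. At most $CK$ phases before $k_0$ are of this kind.

*(iii) A rival $I$ is drawn.* By validity, either $f_I<-\alpha_k$, or $f_a>\alpha_k$ and $\mu_a-\mu_I\ge2\alpha_k$. In both cases $d_I>\alpha_k$.

Let $x\le z\le y$ be the sizes of the three sets in (10). The rival is uniform on a set of at least $z/2$ arms. Given an accurate survey, the probability that $d_I>\alpha_k$ is therefore at most
$$\frac{2(z-x)}z\le\sum_{p=x+1}^y\frac2p=\sum_{p=1}^N\frac2p\,\mathbf 1\{d_{(p)}\in\mathcal I_k\},$$
where $d_{(1)}\le\dots\le d_{(N)}$ are the sorted values. Summing over all $k$ gives at most $CK\sum_{p\le N}1/p\le CK^2$. ∎

*Proof of Theorem 2.* By (9) and Lemmas 5 and 6, a phase $k\ge k_0$ reaches step 5 with conditional probability at least $1-0.05-0.02-0.05=0.88$.

Put $Z=1+2\ln(1+m_0)/\Lambda$. In phase $k_0+t$ we have $m\le(1+m_0)(1+t)$, so
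$$\Lambda+2\ln m\le\Lambda Z(1+t/4)\le\Lambda Z2^{t/2}.$$
Once $2^{t/2}\ge Z$, the budget condition of Lemma 6 holds in step 5. Each such phase then stops with conditional probability at least $3/4$. Phase $k$ costs at most $C2^k$, so the expected cost of the copy is at most $CB_{k_0}\mathbb EZ^2$. Since $Z\le5+\sqrt{m_0}\,e^{-\Lambda}$, Lemma 7 gives $\mathbb EZ^2\le C$.

Minimality of $k_0$ and $u_k\le k\Lambda$ give $2^{k_0}\le Ck_0H(\Lambda,R)$. Hence $u_{k_0}\le C(\Lambda+\omega)$, where $\omega=\ln\ln H(\Lambda,R)$. Using minimality again, the expected cost is at most
$$C\big[H(\Lambda,R)+A(\Lambda+\omega)\big].\tag{11}$$
Alternating the two copies changes only the constant. In full mode, (11) is (2).

Let $D'=D$ in full mode and $D'=g^{-2}$ in spot mode. In both modes $LD'\le H_\delta$. Evaluating (1) at the term that attains $H_i(L,1)$ bounds (11) by
$$C\big[\max\{\Lambda/L,R\}\,H_\delta+\omega D'\big].$$
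By (7), $H(\Lambda,R)\le NM(\Lambda+R)g^{-2}$. We also have
$$\ln\ln(3xy)\le\ln\ln(3x)+\ln\ln(3y)\qquad(x,y\ge1).\tag{12}$$
So $\omega\le\ln\ln(3D')+C\Lambda$, and $\omega D'\le\psi(D')+C(\Lambda/L)H_\delta$.

Finally, $R\le C\rho$. Since $\ln M\le\ln L+\ln(2+M/L)$, we also have $\Lambda_1/L\le C\rho$ and $\Lambda_2/L\le C\rho+(\ln N)/L$. This proves (3) and (4). ∎

## Proof of the Optimal Competitive Ratio

Theorem 1 and (3) give the upper bound in (6). For (5), Theorem 1 and (4) bound the ratio by $C(\rho+(\ln N)/L)$. Moreover, $D\le Mg^{-2}$ and (12) give
$$\psi(D)\le M\psi(g^{-2})+D\ln\ln(3M)\le M\psi(g^{-2})+C\rho H_\delta .$$
So (3) bounds the ratio in (5) by $C(\rho+M)$ as well.

For the lower bounds we need upper bounds on $\tau^\star_\delta$. A *statement* says that a given attribute mean or arm mean is above, or below, a given number. It carries a declared margin $x\in(0,1]$. A *certificate* is an answer together with statements that imply it. Its *weight* is the sum of $x^{-2}$ over its statements.

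**Lemma 8 (Informed policies).** *Suppose a procedure always uses at most $n$ pulls, and outputs a certificate or gives up. Suppose that on each relabeling of $\nu$, with probability at least $3/4$, it outputs a certificate of weight at most $V$ whose statements hold with their declared margins. Then $\tau^\star_\delta(\nu)\le C(n+LV)$.*

*Proof.* In attempt $t=1,2,\dots$, run the procedure and test each statement repeatedly until it passes. The $s$-th test uses $\lceil2x^{-2}\ln(2^{s+t+1}/\delta)\rceil$ samples. It passes if their average satisfies the statement with margin $x/2$. Return the answer if all statements pass, and abandon the attempt after $C(L+t)V$ test samples.

A wrong answer requires the first false statement to pass. Over all attempts, this has probability at most $\sum_{s,t\ge1}\delta2^{-s-t-1}=\delta/2$. On a relabeling of $\nu$, Markov's inequality shows that each attempt returns an answer with probability at least $1/2$, if $C$ is large enough. The expected cost is then $O(n+LV)$. To ensure stopping on every admissible instance, alternate pulls with one copy of Algorithm 1. ∎

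Fix a $\delta$-correct policy, and let $\kappa$ be its supremum in (6), which we may assume is finite. Its supremum in (5) is at least $\kappa$, because $g^{-2}\le D$.

The instance with all means $1/4$ is invariant under relabeling and has $D=16$. With Theorem 1, it shows $\kappa\ge c$. To prove $\kappa\ge c\rho$, we may therefore assume that $\rho$ exceeds a large constant. Parts (i) and (ii) treat the two cases for the larger term of $\rho$. Part (iii) supplies the remaining term of (5).

### (i) Unknown depth of the violations

Assume $\ln(2+M/L)\ge(\ln\ln3N)/L$, so that $M/L$ is large. Put
$$G=\lfloor\tfrac12\log_4(M/L)\rfloor,\qquad X=MN^2,$$
$$\gamma_r=2^{-r}/N,\qquad p_r=4^r/M\qquad(3\le r\le G).$$
Then $p_r\gamma_r^2=1/X$ and $\sum_rp_r\le1/2$.

Arms $2,\dots,N$ have all means $1/4$. Under the prior $P_r$, each attribute of arm 1 independently has mean $1/2-\gamma_r$ with probability $p_r$, and mean $1/2$ otherwise. Under $Q$, all attributes of arm 1 have mean $1/2$. Call a draw from $P_r$ *typical* if arm 1 has at least $4^r/2$ violations. By Chebyshev's inequality, this has probability at least $15/16$.

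*The benchmark.* On a typical instance, an informed policy finds arm 1 with $O(N\ln2N)$ pulls. It then finds a violation by median elimination on $\lceil10/p_r\rceil$ random attributes with accuracy $\gamma_r/2$, using $O(X)$ pulls. One violation per arm is a certificate of weight at most $16N+\gamma_r^{-2}$.

Here $D=\gamma_r^{-2}\le N^2\sqrt{M/L}$, so Lemma 8 gives $\tau^\star_\delta\le CX$. The case assumption gives $\ln\ln(3D)\le C\sqrt{ML}$, so $\psi(D)\le CX$ too.

*The fixed policy.* It follows that $\mathbb E\tau\le C\kappa X$ on typical instances. Let $n=\lceil10C\kappa X\rceil$, and consider runs up to time $\tau\wedge n$. The policy returns $\varnothing$ by that time with probability at least $\frac{15}{16}\cdot0.8=0.75$ under $P_r$. By Lemma 1(b), it does so with probability at most $0.1$ under $Q$. Pinsker's inequality gives $\mathrm{KL}(Q\|P_r)\ge0.8$.

We now bound the sum of these divergences. For attribute $j$ of arm 1, let $T_j$ be its number of pulls. Let $Y_j$ be its running number of zeros minus ones, and let $Y_j^*$ be the maximum of this walk. Its likelihood ratio is
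$$Z_{jr}=(1+2\gamma_r)^{\#\text{zeros}}(1-2\gamma_r)^{\#\text{ones}}\le e^{2\gamma_rY_j}.$$
Since the prior is a product,
$$\mathrm{KL}(Q\|P_r)=\sum_j\mathbb E_Q\big[-\ln(1-p_r+p_rZ_{jr})\big].$$

Let $\tilde Z$ be the $Q$-martingale $Z_{jr}$, frozen when $Y_j$ first reaches the integer $1/(2\gamma_r)$. It never exceeds $e$, so $\mathbb E_Q\tilde Z=1$ and $\mathbb E_Q(\tilde Z-1)^2\le4e^2\gamma_r^2\,\mathbb E_QT_j$. Replacing $Z_{jr}$ by $\tilde Z$ matters only if $2\gamma_rY_j^*\ge1$. In that case it lowers the integrand by at most $\ln\frac{1-p_r+ep_r}{1-p_r}\le2ep_r$.

Using $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, the $j$-th summand is therefore at most
$$\frac1X\Big(4e^2p_r\,\mathbb E_QT_j+2e\,\mathbb E_Q\big[\gamma_r^{-2}\mathbf 1\{\gamma_r^{-1}\le2Y_j^*\}\big]\Big).$$
The geometric sum $\sum_r\gamma_r^{-2}\mathbf 1\{\gamma_r^{-1}\le2Y_j^*\}$ is at most $\frac{16}3(Y_j^*)^2$. Doob's inequality gives $\mathbb E_Q(Y_j^*)^2\le4\,\mathbb E_QT_j$. Summing over $r$ and $j$,
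$$0.8(G-2)\le\sum_r\mathrm{KL}(Q\|P_r)\le Cn/X\le C(\kappa+1).$$
Since $G$ is large, $\kappa\ge cG$, and $G$ has the order of $\rho$.

### (ii) Recognizable arms

Assume $(\ln\ln3N)/L>\ln(2+M/L)$, so that $N$ is large. Put
$$G=\lfloor\log_4N\rfloor,\qquad X=(NM)^4,\qquad x_r=2^{-r}X^{-1/2}\quad(r\in[G]).$$
Let $y_1=0$. Draw $y_2,\dots,y_N$ independently, with $\Pr(y_i=x_r)$ proportional to $4^{-r}$. This probability lies between $3\cdot4^{-r}$ and $4\cdot4^{-r}$.

The first two attributes of arm $i$ have means $\frac58-y_i\pm\frac i{32N}$, and the others have mean $\frac58-y_i$. All arms are feasible with margin at least $1/16$. The answer is arm 1, and $\Delta_i=y_i$.

*The benchmark.* The range of the means of arm $i$ is $i/(16N)$. Estimating all means to within $1/(128N)$ therefore identifies every arm, at cost $O(N^3M\ln(NM))=O(X)$.

An informed policy then certifies that arm 1 is feasible, that $\mu_1>\frac58-\frac12\min_{i\ge2}y_i$, and that $\mu_i<\frac58-\frac12y_i$ for $i\ge2$. The weight is $O(M+\sum_{i\ge2}y_i^{-2})$, which has mean $O(NGX)$. Also $D\le NX$, and the case assumption gives $\ln\ln(3D)\le CLG$. By Lemma 8, the prior mean of $\tau^\star_\delta+\psi(D)$ is at most $CLNGX$.

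*The fixed policy.* Fix $i\ge2$, and let $T$ count the pulls of arm $i$. Let $P_r$ and $Q$ be the laws of the run when $y_i=x_r$ and $y_i=0$, with the other $y$'s random. Let $\mathcal E$ be the event that the policy returns arm 1. Then $P_r(\mathcal E)\ge0.9$ and $Q(\mathcal E)\le0.1$. Each pull of arm $i$ contributes divergence at most $10x_r^2$.

Put $t_r=1/(500x_r^2)$. Halting before $T$ exceeds $t_r$ and using Lemma 1 gives $P_r(\mathcal E,\ T\le t_r)\le0.2$.

Call $r$ *cheap* if $\mathbb E_{P_r}T\le(\ln G)/(40x_r^2)$. For cheap $r$, Markov's inequality shows that
$$\mathcal E_r=\mathcal E\cap\{t_r<T\le125\,t_r\ln G\}$$
has $P_r(\mathcal E_r)\ge1/2$. Lemma 1 gives $\frac12\ln(1/Q(\mathcal E_r))-\ln2\le\frac14\ln G$. Hence $Q(\mathcal E_r)\ge1/(4\sqrt G)$.

A run belongs to at most $1+\log_4(125\ln G)$ of these events. So there are $O(\sqrt G\ln\ln G)$ cheap indices, which is at most $G/2$ for large $G$. The other indices show that the prior mean of $T$ is at least $\frac3{80}XG\ln G$.

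Summing over $i$ and comparing with the benchmark gives $\kappa\ge c(\ln G)/L$, which has the order of $\rho$. This completes the proof of (6).

### (iii) A sequence of nearly feasible arms

This part uses no assumption on $\rho$. The term to be proved vanishes for $N=1$, so let $N\ge2$. Put $x_i=2^{-i}(4NM)^{-2}$, and draw $J_1,\dots,J_N$ independently and uniformly from $\{2,\dots,M\}$.

Under $Q$, arm $i$ has mean $\frac34-\frac i{8N}$ on attribute 1, mean $\frac12-x_i$ on attribute $J_i$, and mean $\frac12+x_i$ elsewhere. No arm is feasible. Under $P_i$, the mean of $(i,J_i)$ is raised to $\frac12+x_i$, which makes $i$ the answer.

*The fixed policy.* Some arm $i$ is returned under $Q$ with probability at most $\delta/N$. Fix this $i$. Under $P_i$ the run is independent of $J_i$. So $(i,J_i)$ receives at most $\mathbb E_{P_i}\tau/(M-1)$ pulls in expectation. Lemma 1 gives
$$40x_i^2\,\frac{\mathbb E_{P_i}\tau}{M-1}\ge0.9\ln\frac N\delta-\ln2\ge0.9\ln N .\tag{13}$$

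*The benchmark.* Consider any instance in the support of $P_i$. Arms $l<i$ have $\Delta_l=0$, and arms $l>i$ have $\Delta_l\ge1/(8NM)$. Hence $g=x_i$ and $\psi(g^{-2})\le Cx_i^{-2}(M+\ln N)$.

An informed policy identifies each arm from its largest attribute mean, using $O(N^3M\ln(NM))=O(x_i^{-2})$ pulls. In each arm $l<i$ it finds the violation by median elimination with $\epsilon=x_l$ and $\eta=0.1\cdot2^{l-i}$. This costs at most
$$C\sum_{l<i}Mx_l^{-2}(1+i-l)\le CMx_i^{-2}.$$
Its certificate consists of these violations, the feasibility of arm $i$, and statements placing arm $i$ above, and all later arms below, the known number $\mu_i-1/(16NM)$. The weight is $O(Mx_i^{-2})$. So $\tau^\star_\delta\le CLMx_i^{-2}$ by Lemma 8.

By (13), the supremum in (5) is at least
$$\frac{cM\ln N}{LM+\ln N}\ge\frac c2\min\Big\{M,\frac{\ln N}L\Big\}.$$
Together with $\kappa\ge c\rho$, this proves Theorem 3. ∎
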